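# A Short Proof of Strong Convergence of an Extragradient-Type Method for Pseudomonotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the strong convergence theorem of Wairojjana, Pakkaranang, ur Rehman, Pholasa and Khanpanuk for a viscosity subgradient extragradient method with adaptive stepsizes. The problem is assumed solvable, and the operator is pseudomonotone on the feasible set, sequentially weakly continuous, and Lipschitz continuous on the whole Hilbert space. One half-space shows both that the solution set is closed and convex and that weak limits of approximate solutions are solutions. It replaces the customary perturbation argument and Minty's lemma. Convergence then follows from one recursion, with no division into cases and no auxiliary lemma on real sequences. An example shows that Lipschitz continuity on the feasible set alone, which is the hypothesis printed in the original paper but not the one used there, is insufficient.

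**Keywords:** variational inequality; pseudomonotone operator; subgradient extragradient method; viscosity approximation; strong convergence

## 1. Introduction

Let $\mathcal K$ be a nonempty closed convex subset of a real Hilbert space $\mathcal E$, and let $\mathcal F:\mathcal E\to\mathcal E$. The variational inequality problem [1] is:

$$\text{Find } u^*\in\mathcal K \text{ such that } \langle \mathcal F(u^*),y-u^*\rangle\ge0,\quad\forall y\in\mathcal K. \tag{1}$$

We write $S$ for its solution set and work under the following conditions.

**(B1)** $S\neq\emptyset$.

**(B2)** $\mathcal F$ is pseudomonotone on $\mathcal K$:
$$\langle \mathcal F(x),y-x\rangle\ge0\ \Longrightarrow\ \langle \mathcal F(y),y-x\rangle\ge0,\quad\forall x,y\in\mathcal K.$$

**(B3)** For some $L>0$, we have $\|\mathcal F(x)-\mathcal F(y)\|\le L\|x-y\|$ for all $x,y\in\mathcal E$.

**(B4)** $\mathcal F$ is sequentially weakly continuous: $x_k\rightharpoonup x$ implies $\mathcal F(x_k)\rightharpoonup\mathcal F(x)$.

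Korpelevich's extragradient method [2] for (1) projects twice onto $\mathcal K$ in each iteration. Censor et al. [3] replaced the second projection by a projection onto a half-space. Strongly convergent versions for monotone operators were developed in [4–6]. Wairojjana et al. [7] combined the method with Moudafi's viscosity step [8] and an adaptive stepsize, and obtained strong convergence for pseudomonotone operators. Their method and theorem are Algorithm 1 and Theorem 1 below.

The statement in [7] needs two clarifications. First, the limit is the solution $u^*=P_S(f(u^*))$ identified in its proof, where $f$ is the contraction in the viscosity step. Second, (B3) is printed there for points of $\mathcal K$, but the proof explicitly invokes it on $\mathcal E$ (just before Equation (20) of [7]). We follow the proof, because Example 1 shows that the other reading makes the theorem false.

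Beyond a standard descent estimate, the proof in [7] and the related proofs known to us have two substantial parts.

The first part identifies weak limits, by the argument of Vuong [9]; see also Boţ et al. [10]. One chooses $\epsilon_k\downarrow0$ and a matching subsequence $x_k$, treats the vanishing of $\mathcal F$ separately, and perturbs a test point $y$ to
$$y+\epsilon_k\frac{\mathcal F(x_k)}{\|\mathcal F(x_k)\|^2}.$$
One then controls the perturbation by weak lower semicontinuity of the norm and applies Minty's lemma [11]. The perturbed point may leave $\mathcal K$. Accordingly, [10, Theorem 3.1] and [12, Lemma 8.1] assume pseudomonotonicity on the whole space, and the passage from (26) to (27) in [7] uses more than (B2).

The second part deduces strong convergence. In [7] it is carried out twice, according to whether $\|u_n-u^*\|$ is eventually monotone, using the sequence lemmas of Xu [13] and Maingé [14]. Citing the lemma of Saejung and Yotkaew [15], or a general viscosity theorem such as that of [16], shortens the text by moving this work into the cited result.

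Our main simplification is Lemma 2. It replaces the whole first part by an argument with three collinear points $q$, $q+h$, $q+2h$ of $\mathcal K$. The test point is fixed, nothing is divided by $\|\mathcal F(x_k)\|$, and pseudomonotonicity is needed only on $\mathcal K$. The same argument gives the closedness and convexity of $S$, which [7] quotes from elsewhere. Moving a short distance along a segment is Minty's classical device, but we have not seen this proof of the lemma before.

The remaining ingredients are known, and we prove them in short form. Lemma 1 is the descent estimate of [3,5,7]. To avoid the two cases, we keep the residual, divided by the viscosity parameter, inside the error term of the recursion. We recall this device from the literature on self-adaptive methods for split feasibility and split fixed-point problems, although we cannot identify its first appearance. The closing product estimate is the usual proof of the lemma in [13].

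Section 2 lists the textbook facts that we use. Section 3 gives the complete proof. Section 4, on which the proof does not depend, gives the example concerning (B3).

## 2. Preliminaries

Let $C\subset\mathcal E$ be nonempty, closed and convex. The metric projection $P_C$ is nonexpansive and satisfies

$$\langle x-P_C(x),\,y-P_C(x)\rangle\le0,\quad\forall x\in\mathcal E,\ y\in C. \tag{2}$$

The set $C$ is weakly closed, every bounded sequence in $\mathcal E$ has a weakly convergent subsequence, and every contraction of $\mathcal E$ has a unique fixed point. These facts can be found in [17], and we quote no others.

## 3. Main Results

Fix a contraction $f:\mathcal E\to\mathcal E$ with constant $\rho\in[0,1)$.

---

**Algorithm 1** (Wairojjana et al. [7]).

**Step 0:** Choose $u_0\in\mathcal K$, $\mu\in(0,1)$, $\zeta_0>0$ and $\{\gamma_n\}\subset(0,1)$ with $\gamma_n\to0$ and $\sum_n\gamma_n=\infty$.

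**Step 1:** Set $v_n=P_{\mathcal K}[u_n-\zeta_n\mathcal F(u_n)]$. Stop if $u_n=v_n$.

**Step 2:** Set $w_n=P_{\mathcal E_n}[u_n-\zeta_n\mathcal F(v_n)]$, where
$$\mathcal E_n=\{z\in\mathcal E:\langle u_n-\zeta_n\mathcal F(u_n)-v_n,\,z-v_n\rangle\le0\}.$$

**Step 3:** Set $u_{n+1}=\gamma_nf(u_n)+(1-\gamma_n)w_n$.

**Step 4:** With
$$r_n=\|u_n-v_n\|^2+\|w_n-v_n\|^2,\qquad d_n=\langle\mathcal F(u_n)-\mathcal F(v_n),\,w_n-v_n\rangle,$$
set $\zeta_{n+1}=\min\{\zeta_n,\ \mu r_n/(2d_n)\}$ if $d_n>0$, and $\zeta_{n+1}=\zeta_n$ otherwise.

---

If the algorithm stops, then $u_n\in S$ by (2). We therefore consider infinite sequences. The proofs also apply if the stopping test is omitted.

**Lemma 1.** *Assume (B1)–(B3). Then $\{\zeta_n\}$ is nonincreasing with a limit $\zeta>0$, and there are $c>0$ and $N$ such that*

$$\|w_n-p\|^2\le\|u_n-p\|^2-c\,r_n,\quad\forall p\in S,\ n\ge N. \tag{3}$$

**Proof.** By (B3), $2d_n\le2L\|u_n-v_n\|\|w_n-v_n\|\le Lr_n$. Step 4 therefore gives $\zeta_n\downarrow\zeta\ge\min\{\zeta_0,\mu/L\}$. It also gives $2\zeta_{n+1}d_n\le\mu r_n$.

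By (2), $p\in\mathcal K\subset\mathcal E_n$. Using, in turn, (2) for $\mathcal E_n$, the inclusion $w_n\in\mathcal E_n$, and (B2), we have

$$\begin{aligned}
\langle u_n-\zeta_n\mathcal F(v_n)-w_n,\,p-w_n\rangle&\le0,\\
\langle u_n-\zeta_n\mathcal F(u_n)-v_n,\,w_n-v_n\rangle&\le0,\\
\zeta_n\langle\mathcal F(v_n),\,p-v_n\rangle&\le0.
\end{aligned}$$

Their sum is $\langle u_n-w_n,p-w_n\rangle+\langle u_n-v_n,w_n-v_n\rangle\le\zeta_nd_n$. By the identity $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$, this becomes

$$\|w_n-p\|^2-\|u_n-p\|^2+r_n\le2\zeta_nd_n\le\frac{\mu\zeta_n}{\zeta_{n+1}}\,r_n.$$

Since $\zeta_n/\zeta_{n+1}\to1$, (3) holds for large $n$ with $c=(1-\mu)/2$. □

**Lemma 2.** *Assume (B2) and (B4).*

(i) *The set $S$ is closed and convex.*

(ii) *If $x_k\in\mathcal K$, $x_k\rightharpoonup q$, and $\liminf_k\langle\mathcal F(x_k),y-x_k\rangle\ge0$ for every $y\in\mathcal K$, then $q\in S$.*

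**Proof.** Consider any $q\in\mathcal K\setminus S$. There is an $h$ with $q+2h\in\mathcal K$ and $\langle\mathcal F(q),h\rangle<0$. By (B4), after replacing $h$ by a small positive multiple, the midpoint $z=q+h\in\mathcal K$ also satisfies $\langle\mathcal F(z),h\rangle<0$. Thus $q$ lies in the open half-space

$$U_q=\{x\in\mathcal E:\langle\mathcal F(z),z-x\rangle<0\},$$

and the contrapositive of (B2) gives

$$\langle\mathcal F(x),z-x\rangle<0,\quad\forall x\in\mathcal K\cap U_q. \tag{4}$$

(i) By (4), $U_q$ contains no solution. Hence $S$ is the intersection of $\mathcal K$ with the closed half-spaces $\mathcal E\setminus U_q$, for $q\in\mathcal K\setminus S$.

(ii) The weak limit $q$ lies in $\mathcal K$. If $q\notin S$, then $x_k\in U_q$ for large $k$, so (4) and (B4) give

$$\langle\mathcal F(x_k),z+h-x_k\rangle<\langle\mathcal F(x_k),h\rangle\longrightarrow\langle\mathcal F(q),h\rangle<0.$$

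This contradicts the hypothesis for $y=z+h=q+2h\in\mathcal K$. □

**Theorem 1.** *Assume (B1)–(B4). Then there is a unique $u^*\in S$ with $u^*=P_S(f(u^*))$, and the infinite sequences $\{u_n\}$, $\{v_n\}$ and $\{w_n\}$ of Algorithm 1 converge strongly to $u^*$.*

**Proof.** By (B1) and Lemma 2(i), $P_S\circ f$ is a well-defined contraction. Let $u^*$ be its fixed point, and put $g=f(u^*)-u^*$ and $\tau=1-\rho$. By (2),

$$\langle g,q-u^*\rangle\le0,\quad\forall q\in S. \tag{5}$$

Step 3 can be written as

$$u_{n+1}-u^*=z_n+\gamma_ng,\qquad z_n=\gamma_n\big(f(u_n)-f(u^*)\big)+(1-\gamma_n)(w_n-u^*).$$

Let $n\ge N$. The triangle inequality and (3) give

$$\|u_{n+1}-u^*\|\le(1-\tau\gamma_n)\|u_n-u^*\|+\gamma_n\|g\|\le\max\{\|u_n-u^*\|,\ \|g\|/\tau\}.$$

So $\{u_n\}$ and $\{f(u_n)\}$ are bounded, and by (3) so are $\{w_n\}$ and $\{v_n\}$.

Put $\chi_n=\|u_n-u^*\|^2$. Convexity of $\|\cdot\|^2$, (3) and $\rho^2\le\rho$ give
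$$\|z_n\|^2\le(1-\tau\gamma_n)\chi_n-c(1-\gamma_n)r_n.$$
Expanding $\|z_n\|^2=\|u_{n+1}-u^*-\gamma_ng\|^2$ and dropping the term $\gamma_n^2\|g\|^2$, we obtain

$$\chi_{n+1}\le(1-\tau\gamma_n)\chi_n+\gamma_n\delta_n,\qquad \delta_n=2\langle g,u_{n+1}-u^*\rangle-\frac{c(1-\gamma_n)}{\gamma_n}\,r_n. \tag{6}$$

Fix $\epsilon>0$. We claim that $\delta_n\le\tau\epsilon$ for all large $n$. Otherwise there is a subsequence along which $\delta_n>\tau\epsilon$ and $v_n\rightharpoonup q$ for some $q$. Along this subsequence, positivity of $\delta_n$ forces

$$c(1-\gamma_n)r_n\le2\gamma_n\langle g,u_{n+1}-u^*\rangle\longrightarrow0,$$

so $u_n-v_n\to0$ and $w_n-v_n\to0$. Since $u_{n+1}-w_n=\gamma_n(f(u_n)-w_n)\to0$, we also have $u_{n+1}\rightharpoonup q$ along it. For each $y\in\mathcal K$, Step 1, (2) and (B3) give

$$\langle\mathcal F(v_n),y-v_n\rangle\ge-\Big(\frac1\zeta+L\Big)\|u_n-v_n\|\,\|y-v_n\|,$$

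and the right side tends to $0$ along the subsequence. Hence $q\in S$ by Lemma 2(ii). Passing to the limit in $\tau\epsilon<2\langle g,u_{n+1}-u^*\rangle$ now gives $\tau\epsilon\le2\langle g,q-u^*\rangle$, which contradicts (5). This proves the claim.

By (6) and the claim, $\chi_{n+1}-\epsilon\le(1-\tau\gamma_n)(\chi_n-\epsilon)$ from some index $M$ on. Since $\sum_n\gamma_n=\infty$,

$$\chi_{n+1}-\epsilon\le(\chi_M-\epsilon)\prod_{k=M}^n(1-\tau\gamma_k)\longrightarrow0.$$

As $\epsilon$ was arbitrary, $u_n\to u^*$. Finally, (3) gives $w_n\to u^*$ and $r_n\to0$, so $v_n\to u^*$. □

**Remark 1.** Condition (B3) was applied only to the pairs $(u_n,v_n)$, and (B4) only to sequences in $\mathcal K$. If all $u_n$ lie in $\mathcal K$, as they must for the algorithm to make sense when $\mathcal F$ is defined only on $\mathcal K$, the same proof works with every hypothesis restricted to $\mathcal K$.

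## 4. An Example

In general the iterates leave $\mathcal K$, and Lipschitz continuity on $\mathcal K$ is then not enough.

**Example 1.** *Let $\mathcal E=\mathbb R^2$, $\mathcal K=\mathbb R\times\{0\}$, and*

$$\mathcal F(x,y)=\big(x+\sqrt{|y|},\,0\big),\qquad f\equiv(1,1),\qquad u_0=(1,0),\qquad\mu=\zeta_0=\tfrac12.$$

*The operator $\mathcal F$ is continuous and equals the identity on $\mathcal K$. Thus $S=\{0\}$, conditions (B1), (B2) and (B4) hold, and $\mathcal F$ is Lipschitz continuous on $\mathcal K$. Nevertheless, for some admissible $\{\gamma_n\}$, Algorithm 1 never stops and $u_n\not\to0$.*

Write $u_n=(x_n,y_n)$ and $s_n=x_n-\zeta_n(x_n+\sqrt{y_n})$. Direct computation gives $v_n=(s_n,0)$, $\mathcal E_n=\{(x,y):y_ny\le0\}$ and $w_n=(x_n-\zeta_ns_n,0)$. Therefore

$$x_{n+1}=\gamma_n+(1-\gamma_n)\big[(1-\zeta_n+\zeta_n^2)x_n+\zeta_n^2\sqrt{y_n}\big],\qquad y_{n+1}=\gamma_n. \tag{7}$$

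Since $0<\zeta_n\le\frac12$, induction gives $0\le x_n\le1$. The algorithm never stops, because $v_0\ne u_0$ and $u_n\notin\mathcal K$ for $n\ge1$.

Put $e_n=x_n+\sqrt{y_n}-s_n\ge\sqrt{y_n}$. Then $d_n=\zeta_ne_n^2$ and $r_n=y_n^2+\zeta_n^2(e_n+s_n)^2+\zeta_n^2e_n^2$. For $n\ge1$, Step 4 yields

$$\frac{\zeta_{n+1}}{\zeta_n}\le\frac14\left[\frac{y_n}{\zeta_n^2}+\Big(1+\frac{|s_n|}{\sqrt{y_n}}\Big)^2+1\right]. \tag{8}$$

Fix $\theta\in(0,\frac12]$. After any finite initial segment of $\{\gamma_n\}$, we append two finite blocks.

*First block.* Hold $\gamma_n=t:=\theta^2/16$ until $\zeta_n<\theta$. If this never happened, we would have $\zeta_n\to\zeta\ge\theta$. The affine recursion (7) would have convergent coefficients and slopes in $[0,1-t]$, so $x_n\to x\in[0,1]$ and $s_n\to s$ for some $x$ and $s$. These limits satisfy $(1-t)\zeta s=t(1-x)$, whence $|s|\le2t/\theta$. Taking limits in (8) would give $1\le\frac14\big(\frac1{16}+\frac94+1\big)=\frac{53}{64}$, which is false.

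*Second block.* Now hold $\gamma_n=\theta$ for at least one step and until $x_n>\frac13$. This takes finitely many steps, because (7) and $\zeta_n<\theta$ give $x_{n+1}\ge\theta+(1-2\theta)x_n$, that is,
$$\tfrac12-x_{n+1}\le(1-2\theta)\big(\tfrac12-x_n\big).$$

Append these pairs of blocks successively for $\theta=\frac12,\frac13,\frac14,\dots$. Then $\gamma_n\to0$ and $\sum_n\gamma_n=\infty$, while $x_n>\frac13$ infinitely often.

## 5. Conclusions

Under (B1)–(B4), strong convergence of Algorithm 1 follows from the descent estimate (3), the half-space property (4) and the recursion (6). The proof keeps the algorithm and parameter range of [7], relies only on textbook facts about Hilbert spaces, and uses pseudomonotonicity only on the feasible set. The Lipschitz condition cannot in general be restricted to that set. Lemma 2 does not refer to the algorithm, so it can also replace the perturbation argument in other analyses that assume (B2) and (B4).

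## References

1. Stampacchia, G. Formes bilinéaires coercitives sur les ensembles convexes. *C. R. Acad. Sci. Paris* **1964**, *258*, 4413–4416.
2. Korpelevich, G.M. The extragradient method for finding saddle points and other problems. *Matecon* **1976**, *12*, 747–756.
3. Censor, Y.; Gibali, A.; Reich, S. The subgradient extragradient method for solving variational inequalities in Hilbert space. *J. Optim. Theory Appl.* **2011**, *148*, 318–335.
4. Kraikaew, R.; Saejung, S. Strong convergence of the Halpern subgradient extragradient method for solving variational inequalities in Hilbert spaces. *J. Optim. Theory Appl.* **2014**, *163*, 399–412.
5. Yang, J.; Liu, H.; Liu, Z. Modified subgradient extragradient algorithms for solving monotone variational inequalities. *Optimization* **2018**, *67*, 2247–2258.
6. Migórski, S.; Fang, C.; Zeng, S. A new modified subgradient extragradient method for solving variational inequalities. *Appl. Anal.*, published online **2019**.
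7. Wairojjana, N.; Pakkaranang, N.; ur Rehman, H.; Pholasa, N.; Khanpanuk, T. Strong convergence of extragradient-type method to solve pseudomonotone variational inequalities problems. *Axioms* **2020**, *9*, 115.
8. Moudafi, A. Viscosity approximation methods for fixed-points problems. *J. Math. Anal. Appl.* **2000**, *241*, 46–55.
9. Vuong, P.T. On the weak convergence of the extragradient method for solving pseudo-monotone variational inequalities. *J. Optim. Theory Appl.* **2018**, *176*, 399–409; corrigendum, **2020**, *185*, 300–301.
10. Boţ, R.I.; Csetnek, E.R.; Vuong, P.T. The forward-backward-forward method from continuous and discrete perspective for pseudo-monotone variational inequalities in Hilbert spaces. arXiv:1808.08084.
11. Cottle, R.W.; Yao, J.C. Pseudo-monotone complementarity problems in Hilbert space. *J. Optim. Theory Appl.* **1992**, *75*, 281–295.
12. Shehu, Y.; Iyiola, O.S.; Li, X.-H.; Dong, Q.-L. Convergence analysis of projection method for variational inequalities. arXiv:2101.09081.
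13. Xu, H.-K. Iterative algorithms for nonlinear operators. *J. London Math. Soc.* **2002**, *66*, 240–256.
14. Maingé, P.-E. Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. *Set-Valued Anal.* **2008**, *16*, 899–912.
15. Saejung, S.; Yotkaew, P. Approximation of zeros of inverse strongly monotone operators in Banach spaces. *Nonlinear Anal.* **2012**, *75*, 742–750.
16. Aoyama, K.; Kohsaka, F. Viscosity approximation process for a sequence of quasinonexpansive mappings. *Fixed Point Theory Appl.* **2014**, *2014*, 17.
17. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed.; Springer: Cham, Switzerland, 2017.
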